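# Sobolev Approximation of Symmetric and Antisymmetric Functions, Embedding Dimensions, and Boundedly Many Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganguly, Tran and Sarkar approximate antisymmetric functions of $n$ points in $\mathbb R^d$, in the $C^k$ norm, by sums of $K$ fixed antisymmetric polynomials with symmetric coefficients. For $d\ge2$ their $K$ grows at least exponentially in $n$. For symmetric functions they use Deep Sets of embedding dimension $\binom{n+d}{d}$. We ask how much of this is needed when the same derivatives are measured in the Sobolev norm $W^{k,p}$, $1<p<\infty$. We show that $K$ can be taken **independent of $n$**, and that the least embedding dimension is $nd+O_{k,p,d}(1)$. Both minima are determined up to an additive $\lceil kp\rceil$, using a necessary and sufficient condition for density. In the energy norm $H^1$ exactly two terms are needed, and the least dimension of a polynomial embedding is $nd$ for even $d$ and $nd+1$ for odd $d\ge3$. In $H^2$ exactly four terms are needed when $d\ge3$ and $n\ge4$.

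## 1 Introduction

Neural networks for point clouds and many-particle systems are usually built to be symmetric or antisymmetric under permutations of their inputs. A common design computes a fixed list of features with the required symmetry and learns how to combine them. The length of this list is a basic cost of the architecture.

When such a network solves a differential equation, it must approximate derivatives as well as values. With the many-electron Schrödinger equation as one motivation, Ganguly et al. (2024) gave feature lists that achieve this uniformly. That equation, however, measures derivatives by integrals. The energy is continuous in $H^1=W^{1,2}$, and the domain of a Coulomb Hamiltonian is $H^2=W^{2,2}$.

The choice of norm changes the answer. The long lists are dictated by configurations in which many points coincide. These have large codimension, and a Sobolev norm detects only sets of bounded codimension. We make this precise and count the features that remain necessary.

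### 1.1 Background

Throughout, $n,d\ge2$ and $k\ge1$ are integers, $1<p<\infty$, and $\kappa=\lceil kp\rceil$. The group $\mathcal S_n$ permutes the entries of $x=(x_1,\dots,x_n)\in V=(\mathbb R^d)^n$ and preserves $Q=([0,1]^d)^n$. Let $\mathcal E_+$ and $\mathcal E_-$ be the spaces of real smooth symmetric and antisymmetric functions on $V$. By averaging, they are dense in the symmetric and antisymmetric subspaces $W_+,W_-$ of $W^{k,p}(Q)$.

**Definition 1 (Number of terms, embedding dimension).** For antisymmetric polynomials $A=(A_1,\dots,A_K)$ and a polynomial inner function $\phi:\mathbb R^d\to\mathbb R^M$, put $\Phi(x)=\sum_a\phi(x_a)$ and
$$
\mathcal F_-(A)=\Big\{\sum_{i=1}^K g_iA_i: g_i\in\mathcal E_+\Big\},\qquad 
\mathcal F_+(\phi)=\{\rho\circ\Phi:\rho\in C^\infty(\mathbb R^M)\}.
$$
Let $K_{k,p}(n,d)$ be the least $K$ for which some $\mathcal F_-(A)$ is dense in $W_-$. Let $M_{k,p}(n,d)$ be the least $M$ for which some $\mathcal F_+(\phi)$ is dense in $W_+$.

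The second class is the Deep Sets ansatz of Zaheer et al. (2017). Requiring $g_i$ and $\rho$ to be polynomials does not change either closure.

The $C^k$ theorems of Ganguly et al. (2024) give $M_{k,p}\le\binom{n+d}{d}$. They also bound $K_{k,p}$ by the number of generators of the antisymmetric polynomials as a module over the symmetric ones. For $d=2$ this is the $n$-th Catalan number (Haiman, 2002).

Smaller lists are known when no derivatives are approximated.

- For antisymmetric functions, $nd+1$ factors suffice (Ye et al., 2024; Fu, 2026), and two suffice in the plane (Fu, 2026). That one real factor is too few is the familiar fixed-node error (Ceperley, 1991).
- For Deep Sets, dimension $2nd+1$ suffices (Amir et al., 2023; Dym and Gortler, 2025). At least $(n-1)d$ is necessary even if $\phi$ depends on the target (Syed et al., 2026).

For holomorphic networks, Zweig and Bruna (2022) prove exponential lower bounds on the embedding dimension. We know of no earlier study of the Sobolev minima, and of no bound on $K_{k,p}$ independent of $n$ for $d\ge3$.

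Several of our tools are classical. The density criterion is modelled on Whitney's (1948) theorem on closed ideals and on spectral synthesis in Sobolev spaces (Adams and Hedberg, 1996). Generic features are chosen by dimension counting, as in Dym and Gortler (2025). The topological lower bounds use the obstructions of Hopf (1941) and Wu (1965).

### 1.2 Our contributions

**(I) A criterion.** Features give a dense class exactly when, for each $j<k$, they generate all $j$-jets outside a set of codimension at least $(k-j)p$. For Deep Sets they must also separate orbits outside codimension $kp$ (Theorem 2).

**(II) Antisymmetric functions.** The number $K_{k,p}(n,d)$ is bounded in $n$, and for large $n$ it grows exponentially in $k$ (Theorem 5, Corollary 7). This reverses the roles that $n$ and $k$ play in the bounds of Ganguly et al. When $k\le2+2d/p$, it is enough to take $\kappa$ Vandermonde determinants (Theorem 9). This number is optimal in a range that includes $H^1$ and $H^2$ in three dimensions (Theorem 10).

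**(III) Symmetric functions.** The excess $M_{k,p}(n,d)-nd$ is nonnegative and bounded in $n$. We find its asymptotics in $k$ and its exact value in $H^1$. The lower bound $nd$ holds even when the inner function depends on the target and on the accuracy (Theorem 8).

These results concern density. We do not prove approximation rates.

### 1.3 Structure of the paper

Section 2 proves the criterion. Section 3 derives the general bounds, treats the symmetric and antisymmetric cases in turn, and ends with a summary table. Appendix A states the standard facts (A1)–(A4) that we use. Appendix B proves the topological lower bounds.

## 2 Sobolev approximation of symmetric and antisymmetric functions

### 2.1 Notation

Codimensions of subsets of $Q$ are taken in $V$, and the empty set has infinite codimension. The *$j$-jet* of a function at $x$ is its Taylor polynomial of order $j$. A function is *$j$-flat* on a set if its $j$-jet vanishes at every point of the set. For $j=-1$ this is no condition.

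We treat both cases together, writing $(\mathcal F,\mathcal E)$ for $(\mathcal F_-(A),\mathcal E_-)$ or $(\mathcal F_+(\phi),\mathcal E_+)$. A *multiplier* is an element of $\mathcal E_+$ in the first case, and of $\mathcal F_+(\phi)$ in the second. Smooth functions of multipliers are multipliers. The vector space $\mathcal F$ is stable under multiplication by them.

Let $J_x^j$ be the space of $j$-jets at $x$ of elements of $\mathcal E$, and let $G$ be the stabilizer of $x$. Then $J_x^j$ consists of all jets that are invariant, respectively alternating, under $G$. Indeed, Hermite interpolation on the orbit followed by averaging realizes each such jet by a polynomial in $\mathcal E$ of degree at most $(j+1)\,n!$. In particular, one finite subset of $\mathcal E$ spans $J_x^j$ at every $x$.

Define the invariant semialgebraic sets
$$
Z_j=\{x\in Q:\text{ the jet map }\mathcal F\to J_x^j\text{ is not onto}\}
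$$
and, in the symmetric case,
$$
N=\{x\in Q:\Phi(y)=\Phi(x)\text{ for some }y\in Q\setminus\mathcal S_nx\}.
$$
In the antisymmetric case put $N=\emptyset$ and disregard all conditions on $\Phi$.

### 2.2 The density criterion

**Theorem 2.** *The class $\mathcal F$ is dense in the corresponding space $W_\pm$ if and only if*
$$
\operatorname{codim}N\ge kp\qquad\text{and}\qquad \operatorname{codim}Z_j\ge(k-j)p\quad(0\le j<k).
$$

The proof alternates two operations: matching jets along a set, and cutting the remainder off near that set.

**Lemma 3 (Matching).** *Let $S\subset Q$ be a smooth submanifold whose points have a common stabilizer $G$, and on which $\Phi$ is an immersion. For $x\in S\setminus Z_j$ and $f\in\mathcal E$, there is $g\in\mathcal F$ such that $f-g$ is $j$-flat on $S$ near $x$.*

*Proof.* Choose multipliers $Y=(Y_1,\dots,Y_{\dim S})$ that restrict to a chart of $S$ at $x$. In the symmetric case take components of $\Phi$. In the antisymmetric case take symmetric functions that agree near $x$ with suitable $G$-invariant linear forms.

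Let $w'$ be local defining functions of $S$ in the fixed space $V^G$, composed with the orthogonal projection onto $V^G$. Let $w''$ be the projection onto $(V^G)^\perp$, and put $w=(w',w'')$. Then $(Y,w)$ are coordinates near $x$ in which $S=\{w=0\}$. The group $G$ fixes $Y$ and acts linearly on $w$.

Let $b_1,\dots,b_r$ be a basis of the $G$-invariant, respectively $G$-alternating, polynomials in $w$ of degree at most $j$. Every $f\in\mathcal E$ has a local expansion with smooth coefficients
$$
f=\sum_l f_l(Y)\,b_l(w)+O(|w|^{j+1}).
$$
Since $x\notin Z_j$, there are $a_l\in\mathcal F$ with the same $j$-jet at $x$ as $b_l(w)$. The matrix of expansion coefficients of $a_1,\dots,a_r$ is the identity at $Y(x)$, so it is invertible nearby. Hence there are smooth $e_l$ with $f=\sum_l e_l(Y)a_l+O(|w|^{j+1})$ near $x$. Extend the germs $e_l$ to global smooth functions and put $g=\sum_l e_l(Y)a_l$. ∎

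**Lemma 4 (Cutting off).** *Let $F\subset Q$ be closed, invariant and semialgebraic, with $\operatorname{codim}F\ge c$. Let $j\ge-1$ satisfy $(k-j-1)p\le c$. Then every $h\in\mathcal E$ that is $j$-flat on $F$ is a $W^{k,p}$ limit of elements of $\mathcal E$ that vanish near $F$.*

*Proof.* For $0<\delta<1$, convolve the indicator of the $2\delta$-neighbourhood of $F$ with a radial mollifier of radius $\delta$. The result $\theta_\delta$ is symmetric, equals $1$ near $F$, and satisfies $|\partial^\alpha\theta_\delta|\le C\delta^{-|\alpha|}$. Its support has volume $O(\delta^c)$ by (A3).

Taylor's formula and the Leibniz rule give $|\partial^\alpha(\theta_\delta h)|\le C\delta^{j+1-|\alpha|}$ for $|\alpha|\le k$. Therefore
$$
\|\theta_\delta h\|_{W^{k,p}}^p\le C\delta^{c-(k-j-1)p}\le C,\qquad \|\theta_\delta h\|_{L^p}^p\le C\delta^{kp}.
$$
By reflexivity, $(1-\theta_\delta)h\to h$ weakly in $W^{k,p}(Q)$. The weak and norm closures of a linear subspace coincide. ∎

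*Proof of Theorem 2, sufficiency.* For $0\le c<\kappa$, let $j_c$ be the largest integer with $c<(k-j_c)p$. Then $0\le j_c<k$. We first construct closed invariant semialgebraic sets
$$
Q=F_0\supset F_1\supset\dots\supset F_\kappa\supset N,\qquad \operatorname{codim}F_c\ge c,
$$
such that Lemma 3, with $j=j_c$, applies to $F_c$ near every point of $F_c\setminus F_{c+1}$.

Suppose $F_c$ is given. By (A1), outside a closed semialgebraic subset of codimension at least $c+1$, it is a manifold on which the stabilizer and the rank of $\Phi$ are locally constant. Let $F_{c+1}$ be the closure of the union of the $\mathcal S_n$-translates of this subset, the set $F_c\cap Z_{j_c}$, and $N$. The hypotheses give $\operatorname{codim}F_{c+1}\ge c+1$. Outside $N$ the fibres of $\Phi|_Q$ are finite, so locally constant rank forces $\Phi$ to be an immersion on $F_c\setminus F_{c+1}$.

Let $X_c$ consist of the elements of $\mathcal E$ that vanish on a neighbourhood of $F_c$ in $Q$. Lemma 4 with $j=-1$ gives $\mathcal E\subset\overline{X_\kappa}$. The elements of $X_0$ vanish on $Q$. It is therefore enough to prove
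$$
X_{c+1}\subset\mathcal F+\overline{X_c}\qquad(0\le c<\kappa).\tag{1}
$$

Let $f\in X_{c+1}$. The compact set $C=F_c\cap\operatorname{supp}(f|_Q)$ misses $F_{c+1}$. For each $x\in C$, Lemma 3 and symmetry give $g_x\in\mathcal F$ and an invariant open set $U_x\ni x$ such that $f-g_x$ is $j_c$-flat on $F_c\cap U_x$.

There are finitely many multipliers $\beta_x$, indexed by points of $C$, with $Q\cap\operatorname{supp}\beta_x\subset U_x$ and $\sum\beta_x=1$ near $C$. In the antisymmetric case, average a partition of unity. In the symmetric case, $x\notin N$ implies that $\Phi(x)$ lies in the open set $\mathbb R^M\setminus\Phi(Q\setminus U_x)$. These open sets cover $\Phi(C)$, and we pull back a subordinate partition of unity.

Put $g=\sum\beta_xg_x\in\mathcal F$. Then
$$
f-g=\Big(1-\sum\beta_x\Big)f+\sum\beta_x(f-g_x)
$$
is $j_c$-flat on $F_c$. Maximality of $j_c$ gives $(k-j_c-1)p\le c$, so $f-g\in\overline{X_c}$ by Lemma 4. This proves (1).

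*Necessity.* Assume that $\mathcal F$ is dense. Suppose first that $Z_j$ contains a submanifold $S$ of codimension less than $(k-j)p$. Take finitely many elements of $\mathcal E$ that span every $J_x^j$, and approximate each from $\mathcal F$. By (A4), at almost every $x\in S$ their jets are limits of jets of $\mathcal F$. A subspace of $J_x^j$ is closed, so such an $x$ is not in $Z_j$, a contradiction.

Now suppose that $c=\operatorname{codim}N<kp$. By (A1), there is a submanifold $S\subset N$ of codimension $c$ on which $\Phi$ has constant rank, and a smooth map $\tau:S\to Q$ with
$$
\Phi\circ\tau=\Phi,\qquad \tau(x)\notin\mathcal S_nx.\tag{2}
$$
If $\Phi|_S$ is an immersion, then so is $\tau$. Otherwise, use the constant rank theorem to replace $\tau$ locally by a small translation along the fibres of $\Phi|_S$. In either case, after shrinking $S$, the map $\tau$ satisfies (2) and is a diffeomorphism onto a submanifold of codimension $c$.

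Every $g\in\mathcal F$ satisfies $g\circ\tau=g$ on $S$. By (A4), applied to both $S$ and $\tau(S)$, so does every $f\in\mathcal E_+$. This is impossible, because $\mathcal E_+$ separates orbits. ∎

## 3 Minimal representations

### 3.1 Bounds for all Sobolev norms

For a partition $\lambda$ of $n$, let $\Delta_\lambda\subset Q$ consist of the configurations whose distinct points have multiplicities $\lambda_1,\lambda_2,\dots$. Its codimension is $c(\lambda)=d\sum_i(\lambda_i-1)$. Call a pair $(\lambda,j)$ with $j\ge0$ **visible** if
$$
c(\lambda)<(k-j)p .
$$

Let $h_m(t)$ count by degree the minimal generators of the antisymmetric polynomials of $m$ points in $\mathbb R^d$, as a module over the symmetric polynomials. Thus $h_1=1$ and $h_2=dt$, and $h_n(1)$ is the number of terms in Ganguly et al. (2024). An antisymmetric polynomial is a combination of determinants of $m$ distinct monomials, so $t^{m-1}$ divides $h_m$. Define
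$$
\mu_j(\lambda)=\sum_{e\le j}\,[t^e]\prod_i h_{\lambda_i}(t),\qquad 
\nu_j(\lambda)=\sum_i\left(\binom{\min(\lambda_i,j)+d}{d}-1\right),
$$
$$
\Lambda=\max_{\text{visible}}\mu_j(\lambda),\qquad \Gamma=\max\Big\{nd,\ \max_{\text{visible}}\nu_j(\lambda)\Big\}.
$$

**Theorem 5.** *We have*
$$
\Lambda\le K_{k,p}(n,d)\le\Lambda+\kappa-1,\qquad \Gamma\le M_{k,p}(n,d)\le\Gamma+\kappa .
$$
*The numbers $\Lambda$ and $\Gamma-nd$ do not depend on $n$ once $n\ge2kp/d$. Both lower bounds also hold for arbitrary smooth $A$ and $\phi$.*

**Lemma 6.** *For $x\in\Delta_\lambda$ there is a quotient $T_x^j$ of $J_x^j$, of dimension $\mu_j(\lambda)$ in the antisymmetric case and $\nu_j(\lambda)$ in the symmetric case, with the following property. The point $x$ lies outside $Z_j$ if and only if the components of $A$, respectively of $\Phi$, span $T_x^j$.*

*Proof.* Center coordinates at $x$. The stabilizer is $\prod_i\mathcal S_{\lambda_i}$. Its invariant ring $R$ and its module $\mathcal B$ of alternating polynomials are tensor products over the clusters. Write $R_+$ for the ideal of positive degrees.

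The jets of $\mathcal F_-(A)$ form the $R$-submodule of $\mathcal B/\mathcal B_{>j}$ generated by the $A_i$. The jets of $\mathcal F_+(\phi)$ form the unital subalgebra of $R/R_{>j}$ generated by the $\Phi_i$. By Nakayama's lemma we can take
$$
T_x^j=\mathcal B/(R_+\mathcal B+\mathcal B_{>j}),\qquad\text{respectively}\qquad T_x^j=R/(\mathbb R+R_+^2+R_{>j}).
$$
The first space has dimension $\mu_j(\lambda)$ by definition. The second has dimension $\nu_j(\lambda)$, because the power sums of degrees $1,\dots,m$ minimally generate the symmetric polynomials of $m$ points (see Rydh, 2007). ∎

*Proof of Theorem 5.* If $(\lambda,j)$ is visible and there are fewer than $\dim T_x^j$ features, then $\Delta_\lambda\subset Z_j$. The first necessity argument in Theorem 2 rules out density, and that argument uses only smoothness. The remaining bound $M\ge nd$ is Theorem 8(a) below.

For the upper bounds, choose a finite-dimensional space $P$ of admissible features that maps onto every $T_x^j$ with $j<k$. In the antisymmetric case take the antisymmetric polynomials of degree at most $k\,n!$. In the symmetric case take all sums $\sum_a\psi(x_a)$ with $\deg\psi\le2nk$. By Hermite interpolation, these sums realize the power sums of each cluster as jets, and they separate orbits.

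Let $(\lambda,j)$ be visible, and let $r=\dim T^j_x$ for $x\in\Delta_\lambda$. If $r=0$, then $Z_j$ misses $\Delta_\lambda$. If $1\le r\le L$, the tuples in $P^L$ that fail to span a given $T_x^j$ have codimension $L-r+1$. By (A2), almost every tuple then satisfies
$$
\operatorname{codim}(Z_j\cap\Delta_\lambda)\ge c(\lambda)+L-r+1.\tag{3}
$$
This is at least $kp$ when $L\ge r+\kappa-1$. For a pair that is not visible, $\Delta_\lambda$ already has codimension at least $(k-j)p$.

In the symmetric case, for $y\notin\mathcal S_nx$, the equation $\Phi(x)=\Phi(y)$ has codimension $M$ in $P^M$. By (A2), $\dim N\le2nd-M$ for almost every $\Phi$. Thus $\operatorname{codim}N\ge\kappa$ when $M\ge nd+\kappa$. Theorem 2 now gives both upper bounds.

Finally, the parts of a visible $\lambda$ that exceed $1$ have sum at most $2c(\lambda)/d<2kp/d$. Adding a part equal to $1$ does not change $\mu_j(\lambda)$. For $j\ge1$ it does not change $\nu_j(\lambda)-nd$ either, and $\nu_0=0$. This proves independence of $n$. ∎

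The additive gaps in Theorem 5 are negligible for large $k$.

**Corollary 7.** *Fix $d$ and $p$, and let $k\to\infty$ with $n\ge2kp/d$. Then $K_{k,p}\sim\Lambda$, and $K_{k,p}^{1/k}$ tends to a finite limit that is at least $d^{p/(p+d)}$. Moreover,*
$$
M_{k,p}(n,d)-nd\ \sim\ \frac{(kp)^d}{d!}\,\max_{q\in\mathbb Z_{\ge1}}\frac{q}{(p+qd)^d}.
$$

*Proof.* A partition consisting of $j$ pairs and otherwise single points has $\mu_j=d^j$. It is visible at order $j$ when $j<kp/(p+d)$. In the other direction, a visible $\mu_j(\lambda)$ counts independent polynomials of degree less than $k$ in fewer than $2kp$ variables, so $\Lambda\le2^{k+2kp}$.

Joining two visible partitions and adding their orders $j$ shows that $\Lambda$ is supermultiplicative in $k$. Fekete's lemma and Theorem 5 give the claims about $K_{k,p}$.

Put $s_i=\lambda_i-1$. For visible pairs with $j\ge1$, we have $\sum s_i=O(k)$, and hence
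$$
\nu_j(\lambda)-nd=\frac1{d!}\sum_i\min(s_i,j)^d+O(k^{d-1}).
$$
Write $\sum s_i=(q+\theta)j$ with $q\in\mathbb Z_{\ge0}$ and $0\le\theta<1$. Convexity and visibility give
$$
\sum_i\min(s_i,j)^d\le(q+\theta^d)j^d\le(kp)^d\frac{q+\theta^d}{(p+d(q+\theta))^d}.
$$
The $d$-th root of the last fraction is a convex function of $\theta$ divided by a positive affine one. Its maximum on $[0,1]$ is therefore at an endpoint. The resulting bound is attained asymptotically by $q$ clusters with $s_i=j=\lceil kp/(p+qd)\rceil-1$. ∎

### 3.2 Embedding dimensions for symmetric functions

**Theorem 8.**

*(a) Let $M<nd$. The set of all functions $\rho(\sum_a\phi(x_a))$, with both $\phi\in C^1(\mathbb R^d;\mathbb R^M)$ and $\rho\in C^1(\mathbb R^M)$ free, is not dense in the symmetric subspace of $W^{1,1}(Q)$.*

*(b) If $k\le2+d/p$, then $M_{k,p}(n,d)\le nd+\kappa$. If $d$ is odd and $n\ge2\kappa-2$, then $M_{k,p}(n,d)\ge nd+\kappa-1$.*

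*(c) For $1<p\le2$,*
$$
M_{1,p}(n,d)=\begin{cases}nd,&d\text{ even},\\ nd+1,&d\text{ odd}.\end{cases}
$$

*Proof.* (a) We count parameters, as in Hilbert's argument on superpositions. Take points $z_{a,t}\in[0,1]^d$ for $1\le a\le n$ and $1\le t\le m$. They define $m^n$ configurations $x_T=(z_{1,t_1},\dots,z_{n,t_n})$. For $g=\rho\circ\Phi$,
$$
\nabla_{x_a}g(x_T)=\rho'(\Phi(x_T))\,\phi'(z_{a,t_a}).
$$
So the array $(\nabla g(x_T))_T\in\mathbb R^{ndm^n}$ lies in the image of a fixed polynomial map of $Mm^n+nmMd$ variables. For large $m$ this number is less than $ndm^n$. Hence some nonzero polynomial $\Pi$, independent of $\rho$, $\phi$ and $z$, vanishes on all these arrays.

Suppose that such functions converge in $W^{1,1}$ to $f\in\mathcal E_+$. Along a subsequence the gradients converge almost everywhere. Thus $\Pi((\nabla f(x_T))_T)=0$ for almost every $z$, and by continuity for every $z$. When the $z_{a,t}$ are distinct, the $x_T$ lie in distinct free orbits, so some $f\in\mathcal E_+$ has any prescribed gradients there. Prescribing gradients with $\Pi\ne0$ gives a function that cannot be approximated.

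(b) The inequality $\nu_j(\lambda)>nd$ requires $j\ge2$ and $c(\lambda)\ge d$. No such pair is visible when $k\le2+d/p$, so $\Gamma=nd$ and Theorem 5 applies. The lower bound is Proposition 13.

(c) Here $\kappa=2$, and the lower bounds follow from (a) and (b). Since $Z_0=\emptyset$, Theorem 2 only requires us to find $\phi$ with $\operatorname{codim}N\ge2$.

For $d=2e$, write a point of $\mathbb R^d$ as $(z,\zeta_2,\dots,\zeta_e)\in\mathbb C^e$. Take the $nd$ real and imaginary parts of
$$
z^s\quad(1\le s\le n),\qquad \zeta_lz^s\quad(2\le l\le e,\ 0\le s<n).
$$
This is the classical birational parametrization of a symmetric product (cf. Mattuck, 1968). The first family of sums determines the multiset $\{z_a\}$. If the $z_a$ are distinct, the second family determines the remaining coordinates through a Vandermonde system. Hence $N\subset\bigcup_{a<b}\{z_a=z_b\}$, which has codimension $2$.

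For $d=2e+1$, let $t$ be the extra coordinate. Add the $n+1$ features $t\psi_0(z),\dots,t\psi_n(z)$, where the $\psi_s$ are real polynomials on $\mathbb R^2$ of degree at most $n$. They determine the $t_a$ whenever the matrix $(\psi_s(z_a))$ has rank $n$. For fixed distinct $z_a$, this matrix ranges over all $n\times(n+1)$ matrices as $\psi$ varies, so its rank drops in codimension $2$. By (A2), almost every $\psi$ gives $\operatorname{codim}N\ge2$. ∎

For even $d$, the value in (c) is thus optimal even among inner functions adapted to the target. For odd $d$, the excess over $nd$ is proved only for fixed polynomial inner functions.

### 3.3 Numbers of terms for antisymmetric functions

For $w\in\mathbb R^d$, define the Vandermonde determinant
$$
D_w(x)=\prod_{a<b}\langle w,x_a-x_b\rangle,
$$
and write $D_l$ when $w$ is the $l$-th coordinate vector. Ganguly et al. (2024) show that $D_1,\dots,D_d$ generate all antisymmetric polynomials when $n=2$, and observe that this fails for larger $n$. The next theorem determines which Sobolev norms detect the failure.

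**Theorem 9.**

*(a) Let $n\ge3$ and $1\le K\le d$. Then $\mathcal F_-(D_1,\dots,D_K)$ is dense if and only if $kp\le K$.*

*(b) If $k\le2+2d/p$, then $\mathcal F_-(D_{w_1},\dots,D_{w_\kappa})$ is dense for almost all $w_1,\dots,w_\kappa$.*

*(c) Let $k>2+2d/p$ and $n\ge3$. Then the span of all functions $g\prod_{a<b}(y_a-y_b)$, with $g\in\mathcal E_+$ and $y:V\to\mathbb R^n$ smooth and equivariant, is not dense.*

Part (c) covers every $D_w$. It also covers the ansatz of Han et al. (2022) with smooth ingredients and any number of terms.

*Proof.* If some $A_i(x)\ne0$, then $x$ lies in no $Z_j$, since $f/A_i$ is smooth and symmetric near the orbit of $x$. Conversely, a common zero of the $A_i$ lies in $Z_0$ exactly when its $n$ points are distinct.

(a) The common zero set of $D_1,\dots,D_K$ has codimension $K$ and contains every $Z_j$. It includes the subspace defined by $x_{1l}=x_{2l}$ for $l<K$ and $x_{1K}=x_{3K}$. A general configuration in this subspace has distinct points, so $\operatorname{codim}Z_0=K$. Now apply Theorem 2.

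(b) We check the criterion on three kinds of configurations.

*Distinct points.* Here $w\mapsto D_w(x)$ is a nonzero polynomial. By (A2), for almost all directions this part of $Z_j$ has codimension at least $\kappa$.

*One coincident pair,* say $x_1=x_2$. This set has codimension $d$, so we may assume $\kappa>d$. We have $T_x^0=0$, and for $j\ge1$ the space $T_x^j\cong\mathbb R^d$ consists of the linear forms in $x_1-x_2$. The image of $D_w$ is $D'_w(x)\,w$, where $D'_w=D_w/\langle w,x_1-x_2\rangle$. Again $w\mapsto D_w'(x)$ is a nonzero polynomial. Any $d$ generic directions are independent, so $x\in Z_j$ forces at least $\kappa-d+1$ of the numbers $D'_{w_l}(x)$ to vanish. By (A2), this part of $Z_j$ has codimension at least $\kappa+1$.

*All other configurations.* Here $\sum(\lambda_i-1)\ge2$, so $\mu_0=\mu_1=0$ and these points lie outside $Z_0\cup Z_1$. Their codimension is at least $2d$, which is at least $(k-j)p$ for $j\ge2$.

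(c) Equivariance makes $y_a-y_b$ vanish where $x_a=x_b$. Each function in question is therefore $2$-flat on $S=\{x_1=x_2=x_3\}\cap\operatorname{int}Q$. Since $\operatorname{codim}S=2d<(k-2)p$, every smooth limit is also $2$-flat on $S$, by (A4). But at a general $x\in S$, the signed area $\det(1,x_{a1},x_{a2})_{a\le3}$ is a nonzero element of $J_x^2$. ∎

**Theorem 10.** *Suppose that $kp\le d$, or that $n\ge4$ and $kp\le2^{\lceil\log_2d\rceil}$. Then*
$$
K_{k,p}(n,d)=\lceil kp\rceil,
$$
*and no smaller family of smooth antisymmetric factors gives a dense class.*

*Proof.* In both cases $kp<2d$, so Theorem 9(b) gives the upper bound. The lower bound is Proposition 12. ∎

Some restriction on $kp$ is necessary. For $d=2$, the real and imaginary parts of the complex Vandermonde determinant have $Z_0=\emptyset$, so $K_{1,p}(n,2)=2$ for every $p$.

**Corollary 11 (Three dimensions).** *Let $d=3$ and $D_4=D_{(1,1,1)}$. For every $n$ there are polynomial inner functions such that*
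$$
\sum_{l=1}^K\rho_l\Big(\sum_a\phi(x_a)\Big)D_l(x)
$$
*is dense in antisymmetric $H^1(Q)$ with $(K,M)=(2,\,3n+1)$, and in antisymmetric $H^2(Q)$ with $(K,M)=(4,\,3n+4)$.*

*Proof.* The common zeros of $D_1,D_2$ have codimension $2$, so $\mathcal F_-(D_1,D_2)$ is dense in $H^1$.

The common zeros of $D_1,\dots,D_4$ form a union of subspaces, each defined by one linear factor from each determinant. Comparing the three coordinate directions shows that four such factors are independent unless all involve the same pair of points. In that case they force the pair to coincide. Hence $\operatorname{codim}Z_0\ge4$ and $\operatorname{codim}Z_1\ge3$, which gives density in $H^2$.

Multiplication by $D_l$ is bounded on both spaces, so Theorem 8 lets us replace the symmetric coefficients by Deep Sets. ∎

These determinants are homogeneous and translation invariant, so they work on every cube. Multiplying by a symmetric cutoff shows that the functions $g_1D_1+g_2D_2$, with compactly supported $g_i\in\mathcal E_+$, are dense in antisymmetric $H^1(\mathbb R^{3n})$. Thus, for any number of spin-polarized electrons, the infimum of the Coulomb energy over this two-term ansatz is the exact ground state energy.

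| Norm | Number of terms | Embedding dimension |
|---|---|---|
| $C^k$ (Ganguly et al., 2024) | $h_n(1)$ suffices | $\binom{n+d}{d}$ suffices |
| $W^{k,p}$ | $\Lambda$ to $\Lambda+\kappa-1$, bounded in $n$ | $\Gamma$ to $\Gamma+\kappa$, equal to $nd+O_{k,p,d}(1)$ |
| $H^1$ | exactly $2$ | exactly $nd$ ($d$ even), $nd+1$ ($d$ odd) |
| $H^2$, $d=3$, $n\ge6$ | exactly $4$ | $3n+3$ or $3n+4$ |

*Table 1: Summary of results for fixed polynomial features and $n,d\ge2$.*

## Appendix A. Background on semialgebraic sets and traces

For (A1) and (A2), see Bochnak et al. (1998).

**(A1)** Semialgebraic sets are stable under Boolean operations, projections and closure, and closure preserves dimension. A semialgebraic surjection has a semialgebraic section. A semialgebraic set of dimension at most $e$ is a smooth $e$-manifold, possibly empty, outside a relatively closed semialgebraic subset of dimension less than $e$. Finitely many given semialgebraic maps can be assumed smooth and of locally constant rank on this manifold.

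**(A2)** Let $P$ be a finite-dimensional vector space, and let $X$ and $I\subset X\times P$ be semialgebraic. Suppose that every fibre of $I$ over $X$ has codimension at least $r$ in $P$. Then almost every fibre over $P$ has dimension at most $\dim X-r$, and is empty if this number is negative.

**(A3)** The $\delta$-neighbourhood of a bounded semialgebraic set of codimension at least $c$ has volume $O(\delta^c)$ as $\delta\to0$. This is the estimate of Wongkew (1993), applied to the Zariski closure.

**(A4)** Let $S\subset Q$ be a smooth submanifold of codimension less than $(k-j)p$. If smooth functions converge in $W^{k,p}(Q)$ to a smooth $f$, then along a subsequence their $j$-jets converge to those of $f$ almost everywhere on $S$. This follows from Stein's extension theorem and the continuity of the trace $W^{k-j,p}(V)\to L^p_{\rm loc}(S)$ (Adams and Fournier, 2003).

## Appendix B. Topological lower bounds

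Cohomology has coefficients in $\mathbb Z/2$. We use two standard facts about Stiefel–Whitney classes. If $r$ copies of a line bundle $L$ have a nowhere-zero section, then $w_1(L)^r=0$. If $E$ has rank $e$ and $\xi$ is $w_1$ of the tautological line bundle on $\mathbb P(E)$, then the pushforward of $\xi^{e-1+i}$ to the base is the degree-$i$ part of $w(E)^{-1}$.

Both proofs use the following family of test manifolds. Let $2r\le n$ and $1\le a_1,\dots,a_r\le d-1$. Fix distinct points $z_1,\dots,z_{n-r}\in(0,1)^d$ and a small $\varepsilon>0$, and put
$$
\Sigma=\{(z_1+\varepsilon u_1,z_1-\varepsilon u_1,\dots,z_r+\varepsilon u_r,z_r-\varepsilon u_r,z_{r+1},\dots,z_{n-r}):u_i\in S^{a_i}\},
$$
where $S^{a_i}\subset\mathbb R^d$ is a unit sphere. The subgroup $G=(\mathbb Z/2)^r$ that swaps points within the pairs acts by antipodal maps, so $\Sigma/G=\prod_i\mathbb{RP}^{a_i}$. Let $\alpha_i$ be its degree-one generators.

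Let $\eta_1,\eta_2,\dots$ be the power sums of degrees $1,\dots,n$. Their gradients are equivariant and span $V$ at every configuration of distinct points. For $t$ in a small ball $B$ around $0$, define
$$
\iota_t(x)=x+\sum_lt_l\nabla\eta_l(x)\qquad(x\in\Sigma).
$$
Each $\iota_t$ is $G$-equivariant and takes values in interior configurations of distinct points. For each $x$, the affine map $t\mapsto\iota_t(x)$ is a submersion.

**Proposition 12.** *Under the hypotheses of Theorem 10, if $A_1,\dots,A_K\in\mathcal E_-$ give a dense class, then $K\ge\kappa$.*

*Proof.* Put $m=\kappa-1$, so that $1\le m<kp$. If $m<d$, take $r=1$ and $a_1=m$. Otherwise take $r=2$, $a_1=2^{\lceil\log_2d\rceil-1}$ and $a_2=m-a_1$. Then $1\le a_2<a_1<d$, and $\binom m{a_1}$ is odd by Lucas' theorem. In both cases $\dim\Sigma=m$ and $(\sum_i\alpha_i)^m\ne0$.

The image of Lebesgue measure on $B$ under $t\mapsto\iota_t(x)$ has bounded density, uniformly in $x\in\Sigma$. The Sobolev embedding on $\Sigma$, the chain rule and Fubini's theorem therefore give, for smooth $h$,
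$$
\int_B\sup_\Sigma|h\circ\iota_t|^p\,dt\le C\int_B\|h\circ\iota_t\|_{W^{k,p}(\Sigma)}^p\,dt\le C'\|h\|_{W^{k,p}(Q)}^p .
$$
Choose finitely many elements of $\mathcal E_-$ with no common zero among configurations of distinct points. By density and this inequality, for almost every $t$ each of them is a uniform limit on $\iota_t(\Sigma)$ of elements of $\mathcal F_-(A)$.

For such $t$, the map $A\circ\iota_t:\Sigma\to\mathbb R^K$ has no zero, and it is odd in each $u_i$. It is thus a nowhere-zero section of $K$ copies of the line bundle on $\Sigma/G$ with $w_1=\sum_i\alpha_i$. Hence $(\sum_i\alpha_i)^K=0$, which forces $K>m$. ∎

**Proposition 13.** *If $d$ is odd, then $M_{k,p}(n,d)\ge nd+\min\{\kappa-1,\lfloor n/2\rfloor\}$.*

*Proof.* Let $r$ be this minimum and take all $a_i=1$, so that $\dim\Sigma=r<kp$. Suppose that $\mathcal F_+(\phi)$ is dense. By Theorem 2, $\operatorname{codim}\overline N>r$. The map $(x,t)\mapsto\iota_t(x)$ is a submersion, so the preimage of $\overline N$ has dimension less than $\dim B$. We can therefore fix $t$ with $\iota_t(\Sigma)\cap\overline N=\emptyset$.

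For small $\delta>0$, all $x\in\Sigma$ and all unit vectors $v\in V$, the two points $\iota_t(x)\pm\delta v$ lie in $Q\setminus N$ and in different orbits. Hence
$$
\Phi(\iota_t(x)+\delta v)-\Phi(\iota_t(x)-\delta v)\ne0 .
$$
This expression is $G$-invariant and odd in $v$. It defines a nowhere-zero section of $M$ copies of the tautological line bundle on $\mathbb P(E)$, where $E=\Sigma\times_GV$. Thus $\xi^M=0$.

The $i$-th swap acts by $-1$ on a $d$-dimensional subspace of $V$, these subspaces are mutually orthogonal, and $G$ fixes their orthogonal complement. So $w(E)=\prod_i(1+\alpha_i)^d$. Since $d$ is odd and $\alpha_i^2=0$, we get $w(E)^{-1}=\prod_i(1+\alpha_i)$, whose degree-$r$ part is nonzero. Therefore $\xi^{nd-1+r}\ne0$, and $M\ge nd+r$. ∎
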